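# Round-off error analysis of the conjugate gradient algorithm with stochastic rounding

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. The cg algorithm and its half steps
3. Round-off error analysis of one half step
4. The convergence of $r_i$
5. The accuracy of $x_i$
6. Two lower bounds
7. Final comments

## Abstract

We analyse the usual conjugate gradient algorithm, started from $x_0=0$, for a positive definite system $Ax=b$. Every operation is rounded stochastically with relative precision $\varepsilon$; underflow and overflow are ignored. Let $\kappa$ be the condition number of $A$ and put

$$\chi=\|A\|\max_j (A^{-1})_{jj},\qquad \Theta=\varepsilon\,(C_1\sqrt\chi+C_2)\sqrt\kappa ,$$

where $C_1$ and $C_2$ are the error constants of the matrix-vector product and the inner product. Always $1\le\chi\le\kappa$.

Suppose that $\Theta^2\log(2/\tau)\log(2/\alpha)$ is below an absolute constant. We prove that, with probability at least $1-\alpha$, the norm $\|A^{-1/2}r_i\|$ of the recursive residual is reduced by a factor $\tau$ within $3\sqrt\kappa\log(2/\tau)$ steps. Apart from logarithms, the relative error of the computed solution is then at most of order $\tau\sqrt\kappa+\Theta$.

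The hypothesis allows $\varepsilon\kappa\gg1$. For sparse matrices spectrally equivalent to the discrete Laplacian in two or three dimensions, with pairwise summed inner products, it asks for asymptotically half as many digits as the condition $\varepsilon\kappa<1$.

Explicit sparse systems show the limits of the result. With rounding to nearest the algorithm can stop with residual zero and relative error $1/2$, although $\varepsilon\kappa<4$ and $\chi$ is bounded. With stochastic rounding the expected relative error can be of order one when $\varepsilon\sqrt{\chi\kappa}$ is of order one.

AMS classification: 65G50, 65F10.

## 1. Introduction

### 1.1. Introduction

We ask how many digits are needed by the conjugate gradient algorithm (cg) of Hestenes and Stiefel [12], in its usual form with recursive residuals.

Bollen [3] proved for one variant of cg that the computed residuals tend to zero, at about the rate of steepest descent, if $\varepsilon\kappa^2$ is small. He bounded the ultimate relative error in the natural norm $\|A^{1/2}\cdot\|$ by a multiple of $\varepsilon(\kappa^{3/2}\log 1/\varepsilon+\kappa^2)$, and left open whether the factor $\kappa^2$ is realistic. He also noticed that the rounding rule matters, and not only $\varepsilon$: his error bound uses a property of rounding to nearest that does not follow from a bound on the relative errors. Woźniakowski [20] analysed a variant with true residuals.

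Greenbaum [10] explained the much faster convergence seen in practice, by relating the computed process to exact cg for a larger matrix with eigenvalues near those of $A$. Related bounds are in [8, 15]. Chen [4] recently gave such a model for the Lanczos process with a perturbation of size $\varepsilon\|A\|$ times a polynomial in the number of steps. Worst-case bounds for the attainable accuracy are in [11, 2]. Problem 2.15 of [1] asks for which $A$ the recursive residuals fall below the machine precision. In response, Sinha [18] gave a cycling example for steepest descent with $\varepsilon\kappa$ of order one.

As far as we know, every convergence guarantee for cg with a general rounded matrix-vector product needs at least $\varepsilon\kappa<1$. This is to be expected of a worst-case analysis, because otherwise a perturbation of norm $\varepsilon\|A\|$ can make $A$ singular.

We show that stochastic rounding changes this condition. Put

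$$\chi:=\|A\|\max_j(A^{-1})_{jj},\qquad \Gamma:=\varepsilon(C_1\sqrt\chi+C_2),\qquad \Theta:=\Gamma\sqrt\kappa, \tag{1.1}$$

with $C_1,C_2$ as in section 1.3. Let $0<\tau,\alpha\le\frac12$, and let $L:=\log(2/\tau)$ and $\lambda:=(\log(2/\alpha))^{1/2}$. Our hypothesis is

$$\Theta^2L\lambda^2\le c_0, \tag{1.2}$$

where $c_0>0$ is a small absolute constant. We prove that then, with probability at least $1-\alpha$, there is an $N\le3\sqrt\kappa\,L$ such that

$$\frac{\|A^{-1/2}r_N\|}{\|A^{-1/2}b\|}\le\tau,\qquad \frac{\|\hat x-x_N\|}{\|\hat x\|}\le\tau\sqrt\kappa+C\lambda\big(\Theta+\varepsilon\kappa^{1/4}\sqrt L\big). \tag{1.3}$$

Here $\hat x=A^{-1}b$ and $C$ is an absolute constant. The algorithm is not restarted, reorthogonalized or refined.

Thus $\sqrt{\chi\kappa}$ takes the place of $\kappa$, both in the precision condition and in the error. If $\chi$ is of order $\kappa$, this is no gain. For second order elliptic difference operators, however, $\chi$ is of order $\log\kappa$ in two dimensions and bounded in three. For these problems cg keeps its $\sqrt\kappa$ rate up to $\kappa\approx\varepsilon^{-2}$, apart from logarithms. Its error is then far below the level $\varepsilon\kappa$ that backward stability would guarantee.

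Connolly, Higham and Mary [5] proved that stochastic rounding is unbiased for the basic linear operations. Croci and Giles [6] found a dimension-dependent gain for Runge-Kutta solutions of the heat equation. Those are linear recursions with fixed coefficients. In cg the coefficients depend nonlinearly on all earlier errors, and the computed vectors need not stay near the exact ones.

We therefore take over Bollen's idea of viewing each step as the first step of a run with an *independent start*; such runs go back to [7, 17]. We apply it to the formulas that he set aside in remarks 2.2 and 2.8 of [3], which are the usual ones today. For these formulas a run with an independent start has three conserved quantities, and they control the rate of convergence. Under stochastic rounding they are martingales up to second order terms. The main point is that their variance in a step is bounded by a multiple of $\Theta^2$ times the relative progress made in that step. The total variance is then of order $\Theta^2L$, however many steps are taken.

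### 1.2. Summary

Chapter 2 splits a step of cg into two half steps and derives the conserved quantities. Chapter 3 analyses one rounded half step, keeping terms of all orders in $\varepsilon$. Chapters 4 and 5 prove the two parts of (1.3) and apply them to elliptic problems. Chapter 6 shows that the error bound is false for rounding to nearest, and that with stochastic rounding accuracy can be lost at $\varepsilon\sqrt{\chi\kappa}\approx1$. Chapter 7 compares our results with Bollen's and treats preconditioning.

### 1.3. Preliminaries on stochastic rounding

Machine numbers are binary, with $t$ digits and unrestricted exponent, and $\varepsilon:=2^{1-t}$. Suppose the exact result $y$ of an operation lies between consecutive machine numbers $y_-<y_+$. It is rounded to $y_+$ with probability $(y-y_-)/(y_+-y_-)$, and to $y_-$ otherwise. Each operation uses its own independent random number.

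We call the error of a computation *centred* if its expectation, given everything computed before, is zero. With the same conditioning we have

$$fl(a\circ a')=(a\circ a')(1+\delta),\qquad|\delta|\le\varepsilon, \tag{1.4}$$

$$fl(y+az)=y+az+g,\qquad|g^j|\le\varepsilon(|y^j|+3|az^j|), \tag{1.5}$$

$$fl(Ap)=Ap+f,\qquad|f^j|\le\sigma_j,\quad\Big(\sum_j\sigma_j^2\Big)^{1/2}\le\varepsilon C_1\|A\|\,\|p\|, \tag{1.6}$$

$$fl((y,z))=(y,z)+\zeta,\qquad|\zeta|\le\varepsilon C_2\|y\|\,\|z\|. \tag{1.7}$$

Here $\delta,g,f,\zeta$ are centred, each of $g$ and $f$ has independent components, and the $\sigma_j$ depend only on $A$ and $p$. We take $C_1,C_2\ge1$. The bounds are the usual ones, and centredness follows by conditioning on one operation at a time [5].

If $A$ has at most $m$ nonzero entries per row, we can take $C_1=2m^{3/2}$. If inner products are summed pairwise, we can take $C_2=2(1+\lceil\log_2n\rceil)$. Both choices are valid when $\varepsilon C_1,\varepsilon C_2\le1$, which (1.2) implies. Our upper bounds use no other properties of the arithmetic.

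Let $Y$ be a random vector, $\mathcal F$ a $\sigma$-field, and $\sigma>0$ an $\mathcal F$-measurable number. We write

$$Y\prec\sigma\quad\text{if}\quad\mathbb E\big[\exp(\|Y\|^2/\sigma^2)\mid\mathcal F\big]\le2,$$

and $Y\prec0$ means $Y=0$. By convexity, $Y\prec\sigma$ and $Y'\prec\sigma'$ imply $Y+Y'\prec\sigma+\sigma'$. Also, $\|Y\|\le\sigma$ implies $Y\prec2\sigma$.

The next lemma is standard. The argument for its second part is due to Pinelis [16].

**Lemma 1.1.** Let the random vectors $Y_1,Y_2,\dots$ be adapted to a filtration $(\mathcal F_l)$. Suppose that $Y_l\prec\sigma_l$ given $\mathcal F_{l-1}$, and that $\sum\sigma_l^2\le V$ for a constant $V>0$. Then for $y>0$

$$\mathbb P\Big(\sum_l\|Y_l\|^2>y^2V\Big)\le2\exp(-y^2). \tag{1.8}$$

If moreover $\mathbb E[Y_l\mid\mathcal F_{l-1}]=0$ for all $l$, then

$$\mathbb P\Big(\sup_k\Big\|\sum_{l\le k}Y_l\Big\|>y\sqrt V\Big)\le2\exp(-y^2/4). \tag{1.9}$$

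*Proof.* Jensen's inequality gives $\mathbb E[\exp(\|Y_l\|^2/V)\mid\mathcal F_{l-1}]\le2^{\sigma_l^2/V}$. So the partial products of $\exp(\|Y_l\|^2/V)\,2^{-\sigma_l^2/V}$ form a supermartingale. Hence $\mathbb E\exp(\sum\|Y_l\|^2/V)\le2$, which gives (1.8).

The Hessian of $x\mapsto\cosh\|x\|$ has norm $\cosh\|x\|$, and $\cosh\|x+z\|\le\exp(\|z\|)\cosh\|x\|$. For $Y\prec\sigma$ with mean zero and $\mu>0$, Taylor's formula therefore yields

$$\mathbb E\cosh\|x+\mu Y\|\le\cosh\|x\|\;\mathbb E\big(\exp(\mu\|Y\|)-\mu\|Y\|\big)\le\cosh\|x\|\,\exp(\mu^2\sigma^2).$$

For the last inequality, use $\exp(a)-a\le\exp(a^2)$ and Jensen's inequality if $\mu\sigma\le1$. If $\mu\sigma>1$, use $\mu\|Y\|\le\mu^2\sigma^2/4+\|Y\|^2/\sigma^2$.

It follows that $\cosh(\mu\|\sum_{l\le k}Y_l\|)\exp(-\mu^2\sum_{l\le k}\sigma_l^2)$ is a nonnegative supermartingale. The maximal inequality with $\mu=y/(2\sqrt V)$ gives (1.9). □

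The number $\chi$ enters only through the following lemma. For an arbitrary error vector one would have $\kappa$ in its place.

**Lemma 1.2.** If $g$ has independent centred components with $|g^j|\le\sigma_j$, then

$$A^{-1/2}g\prec8\,(\chi/\|A\|)^{1/2}\Big(\sum_j\sigma_j^2\Big)^{1/2}.$$

*Proof.* The vector $A^{-1/2}g$ is the sum over $j$ of $g^j$ times the $j$-th column of $A^{-1/2}$. That column has squared norm $(A^{-1})_{jj}\le\chi/\|A\|$. So (1.9) applies with $V=4(\chi/\|A\|)\sum\sigma_j^2$. Integrating the tail gives $\mathbb E\exp(\|A^{-1/2}g\|^2/(16V))\le5/3$. □

### 1.4. Notations and conventions

$A$ is a symmetric positive definite $n\times n$ matrix and $b\ne0$. Both are the data as stored in the machine. Norms are Euclidean or spectral, and $y^j$ is the $j$-th component of $y$.

The letters $C$ and $c$ without index denote positive absolute constants, which may change from line to line. We take $c_0\le1/16$, so that (1.2) implies $\Theta\le1/4$.

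The relations (1.4)–(1.7) keep their form when $A$ is scaled. In chapters 2 and 3, and in the proofs of theorems 4.1 and 5.1, we therefore assume $\|A\|=1$, so that $\|A^{-1}\|=\kappa$.

## 2. The cg algorithm and its half steps

### 2.1. The cg algorithm

**Algorithm 2.1.** Put $x_0:=0$ and $r_0:=b$. For $i=0,1,\dots$, as long as $r_i\neq0$, compute

$$\rho_i:=(r_i,r_i),\qquad b_{i-1}:=\rho_i/\rho_{i-1},\qquad p_i:=r_i+b_{i-1}p_{i-1}, \tag{2.1}$$

$$q_i:=Ap_i,\qquad\pi_i:=(p_i,q_i),\qquad a_i:=\rho_i/\pi_i,\qquad r_{i+1}:=r_i-a_iq_i, \tag{2.2}$$

$$x_{i+1}:=x_i+a_ip_i. \tag{2.3}$$

For $i=0$ the last two statements of (2.1) are replaced by $p_0:=r_0$.

### 2.2. Half steps with an independent start

For the analysis we put $d_i:=p_i/\rho_i$ and $d_{-1}:=0$. In exact arithmetic, (2.1) and (2.2) become the two *half steps*

$$\mathrm D:\ (r,d)\mapsto\Big(r,\ d+\frac r{\|r\|^2}\Big),\qquad\mathrm R:\ (r,d)\mapsto(r-sAd,\ d),\quad s:=\frac1{(d,Ad)}. \tag{2.4}$$

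A *state* is an arbitrary pair $(r,d)$, together with the name of the half step to be applied next. Thus $(r_i,d_{i-1})$ is a D-state and $(r_i,d_i)$ is an R-state. No orthogonality is assumed.

For a state we define

$$e:=A^{-1}r,\qquad F:=(r,e),\qquad G:=(e,d),\qquad X:=\|r\|^2(d,Ad).$$

With the upper sign for a D-state and the lower sign for an R-state, we also define

$$\omega:=2(r,d)\pm1,\qquad H:=X\pm(r,Ad),\qquad J:=F\|d\|^2-\omega G,$$

$$\Psi:=\|\omega e-Fd\|^2+\|Fd\|^2=\omega^2\|e\|^2+2FJ.$$

At the initial D-state $(b,0)$ we have

$$\omega=1,\qquad H=J=G=0,\qquad\Psi=\|\hat x\|^2. \tag{2.5}$$

For nonzero $r$ and $d$ we further put $T:=F/\|r\|^2$ and $S:=s\|d\|^2$. Both lie in $[1,\kappa]$.

### 2.3. Algebraic properties

A star denotes the value after an exact half step.

**Theorem 2.2.** Whenever they are defined, both half steps conserve $\omega$, $H$ and $J$. Moreover,

$$\mathrm D:\qquad\|d^*\|^2=\|d\|^2+\omega/\|r\|^2,\qquad G^*=G+T,\qquad\Psi^*=\Psi, \tag{2.6}$$

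$$\mathrm R:\qquad F^*=F-\omega s,\qquad G^*=G-S,\qquad\Psi^*\le\Psi-\omega^2s^2\|d\|^2\ \text{ if }\omega\ge0. \tag{2.7}$$

*Proof.* D increases $(r,d)$ by 1 and R decreases it by 1. Each half step changes the sign in the definition of $\omega$, so $\omega$ is conserved.

The first two formulas of (2.6) and of (2.7) follow by expanding, and they give $J^*=J$.

For D we have

$$X^*=X+2(r,Ad)+\frac{(r,Ar)}{\|r\|^2},\qquad(r,Ad^*)=(r,Ad)+\frac{(r,Ar)}{\|r\|^2}.$$

For R we have

$$X^*=X-2(r,Ad)+s\|Ad\|^2,\qquad(r^*,Ad)=(r,Ad)-s\|Ad\|^2.$$

In both cases $H^*=H$.

D changes none of $\omega,e,F,J$, so it conserves $\Psi$. Under R we have $e^*=e-sd$, so the vector $\omega e-Fd$ is conserved. If $\omega\ge0$, then $0\le F^*\le F$, and

$$\Psi-\Psi^*=(F^2-F^{*2})\|d\|^2\ge(F-F^*)^2\|d\|^2=\omega^2s^2\|d\|^2.\qquad\square$$

**Remark 2.3.** We claim no novelty for these identities as such. The equations $\omega=1$ and $H=0$ express local orthogonality, whose behaviour under rounding is studied in [12, section 8] and [19]. The number $J$ measures the defect in the Hestenes–Stiefel formula for the decrease of $\|\hat x-x_i\|^2$, which is (2.10) of [3]. The function $\Psi$ is akin to the potential of Karimi and Vavasis [13]. Integrals of this kind are also familiar for the discrete Neumann system [14]. □

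**Definition 2.4.** A state is *regular* if

$$|\omega-1|\le0.01,\qquad|H|\le0.01,\qquad|J|\le0.01\,\kappa,\qquad\Psi\le2\|\hat x\|^2.$$

By theorem 2.2, an exact half step maps a regular state to a regular state.

**Lemma 2.5.** In a regular state

$$X\le1.03,\quad F\|d\|^2\le1.05\,\kappa,\quad|G|\le1.02\,\kappa,\quad\|Fd\|\le2\|\hat x\|,\quad\|e\|\le3\|\hat x\|. \tag{2.8}$$

In a regular R-state $r$ and $d$ are nonzero, and the *relative progress* $\gamma:=\omega s/F$ satisfies

$$0<\gamma\le1,\qquad S\le1.1\,\kappa\gamma,\qquad T\gamma\ge0.95. \tag{2.9}$$

*Proof.* Since $\|A\|=1$, we have $|(r,Ad)|\le\sqrt X$. Hence $X\le0.01+\sqrt X$, so $\sqrt X\le1.01$.

Put $y:=(F\|d\|^2/\kappa)^{1/2}$. From $\|e\|^2\le\kappa F$ we get $|G|\le\kappa y$. Hence $y^2\le0.01+1.01y$, so $y\le1.02$.

The last two bounds of (2.8) follow from $\|Fd\|^2\le\Psi$ and $\omega^2\|e\|^2\le2\Psi$.

In an R-state $(r,d)=(1+\omega)/2>0$, so $r$ and $d$ are nonzero. Finally $1-\gamma=F^*/F\ge0$, $S=\gamma F\|d\|^2/\omega$ and $T\gamma=\omega/X$. This gives (2.9). □

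## 3. Round-off error analysis of one half step

### 3.1. Introduction

From now on $\rho_i,p_i,r_i,\dots$ are the computed quantities, and $d_i$ is the exact quotient $p_i/\rho_i$.

Consider a computed half step that starts from a regular state $z=(r,d)$ with $r\ne0$. We compare the computed new state $z'$ with the exact image $z^*$ of $z$. Let $F_\circ$ be the value of $F$ at $z$, and consider the following function of a state:

$$Z:=\big(\omega,\ H,\ J/\kappa,\ G/\kappa,\ \Psi/\|\hat x\|^2,\ F/F_\circ\big)\in\mathbb R^6.$$

The *weight* of the half step is $\nu:=1/T$ for D and $\nu:=\gamma$ for R, evaluated at $z$. It is known before the half step begins, and $0<\nu\le1$. All expectations in this chapter are conditional on the past.

### 3.2. Round-off error analysis

**Theorem 3.1.** Let $\Theta\le1/4$. There are a random number $\xi\ge0$ and a centred random vector $Y\in\mathbb R^6$, both determined by the half step, such that

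$$\xi\prec C\Theta\sqrt\nu,\qquad\|Y\|\le C\xi, \tag{3.1}$$

and such that the following holds. If $\xi\le\frac12$, the inner product computed in the half step ($\rho_i$ or $\pi_i$) is positive, and

$$\|Z(z')-Z(z^*)-Y\|\le C\xi^2. \tag{3.2}$$

*Proof.* The states $z'$ and $z^*$ differ in one vector only. Call the difference $u$. We measure it in the norm

$$[u]:=\|r\|\,\|u\|\quad\text{for D},\qquad[u]:=\frac{\|A^{-1/2}u\|}{\sqrt s}+\frac{\|A^{-1}u\|}{\|\hat x\|}\quad\text{for R}.$$

In parts I and II we find a number $\eta$ and a centred vector $w$ such that

$$u=\frac w{1+\eta}\ \text{ if }|\eta|\le\tfrac12,\qquad\xi:=|\eta|+[w]\prec C\Theta\sqrt\nu. \tag{3.3}$$

The computed inner product will be a positive multiple of $1+\eta$. In part III we deduce (3.2).

**Part I: the half step D.** By (1.7), (1.4) and (1.5),

$$\rho_i=(1+\eta)\|r\|^2,\qquad p_i=r+(1+\delta)\rho_id+g,$$

where $|\eta|\le\varepsilon C_2\le\frac12$, $|\delta|\le\varepsilon$ and $\|g\|\le C\varepsilon(\|r\|+\|r\|^2\|d\|)$. For $i=0$ we have $\delta=0$ and $g=0$. Division by $\rho_i$ gives $d_i-d^*=w/(1+\eta)$, with

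$$w:=\frac{g-\eta r}{\|r\|^2}+(1+\eta)\delta\,d. \tag{3.4}$$

Each of $\eta,\delta,g$ is centred given the preceding ones. Hence $w$ is centred.

We have $\xi\le C\Gamma(1+\|r\|\,\|d\|)$. Now $1\le\kappa/T$, and $\|r\|^2\|d\|^2=F\|d\|^2/T\le1.05\,\kappa/T$ by (2.8). So $\xi\le C\Theta/\sqrt T$, which proves (3.3).

**Part II: the half step R.** Write $q_i=\rho_i(Ad+\phi)$, where $\phi:=f/\rho_i$ with $f$ from (1.6). Lemma 1.2 gives

$$A^{-1/2}\phi\prec C\Gamma\|d\|. \tag{3.5}$$

Since $\varepsilon C_1\sqrt S\le\Theta$, we also have, for every outcome,

$$\|Ad+\phi\|\le s^{-1/2}+\varepsilon C_1\|d\|\le2s^{-1/2}. \tag{3.6}$$

With $\zeta$ from (1.7),

$$\pi_i=\rho_i^2(1+\eta)/s,\qquad\eta:=s(d,\phi)+s\zeta/\rho_i^2.$$

Here $|s(d,\phi)|\le\sqrt s\,\|A^{-1/2}\phi\|$, and $|s\zeta/\rho_i^2|\le2\varepsilon C_2\sqrt S$ by (3.6). Therefore

$$\eta\prec C\Gamma\sqrt S. \tag{3.7}$$

Let $|\eta|\le\frac12$. Then

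$$a_i\rho_i=s\,\frac{1+\delta}{1+\eta},\qquad r_{i+1}=r-a_i\rho_i(Ad+\phi)+g.$$

We have $\|r\|=\sqrt{Xs}\le2\sqrt s$ by (2.8), and $\|a_iq_i\|\le8\sqrt s$ by (3.6). We apply (1.5) and lemma 1.2 conditionally on $\phi,\zeta,\delta$, and use $S\ge1$. This gives

$$A^{-1/2}g\prec C\Gamma\sqrt s\le C\Gamma s\|d\|. \tag{3.8}$$

If $|\eta|>\frac12$, we define $\delta:=0$ and $g:=0$. Then (3.8) also holds without the extra conditioning.

For $|\eta|\le\frac12$ we obtain $r_{i+1}-r^*=w/(1+\eta)$, where for every outcome we set

$$w:=s(\eta-\delta)Ad-s(1+\delta)\phi+(1+\eta)g. \tag{3.9}$$

Each of $\phi,\zeta,\delta,g$ is centred given the preceding ones, so $w$ is centred. Since $\|sA^{1/2}d\|=\sqrt s$, the bounds (3.5), (3.7) and (3.8) yield

$$A^{-1/2}w\prec C\Gamma s\|d\|=C\Gamma\sqrt{sS}. \tag{3.10}$$

By (2.9), $\Gamma\sqrt S\le C\Theta\sqrt\gamma$. This bounds $\eta$ and the first term of $[w]$. For the second term we use $\|A^{-1}w\|\le\sqrt\kappa\,\|A^{-1/2}w\|$ and

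$$s\|d\|=\gamma\|Fd\|/\omega\le3\sqrt\gamma\,\|\hat x\|.$$

This proves (3.3).

**Part III: the change of $Z$.** Fix $\mu:=\|r\|$ for D and $\mu:=\sqrt s$ for R, evaluated at $z$. Regard $u$ as a variable, and let $(r',d')$ be the state obtained by perturbing $z^*$ by $u$. The number $\omega$ of this state and the six vectors

$$y_1:=\frac{r'}\mu,\quad y_2:=\mu A^{1/2}d',\quad y_3:=\frac{A^{-1/2}r'}{\sqrt{F_\circ}},\quad y_4:=\sqrt{\frac{F_\circ}\kappa}\,d',\quad y_5:=\frac{A^{-1}r'}{\|\hat x\|},\quad y_6:=\frac{F_\circ d'}{\|\hat x\|}$$

are affine functions of $u$.

At $u=0$ all of them have norm at most 3. For D, we have $\|y_1\|=\|y_3\|=1$, and the other bounds are (2.8) at $z^*$. For R, we have $\|y_2\|=1$ and $\|y_3\|^2=1-\gamma$. We use (2.8) at $z^*$ for $y_1,y_5$, and at $z$ for $y_4,y_6$.

Each of them changes by at most $2[u]$:

- For D only $\omega,y_2,y_4,y_6$ change. The claim is immediate for the first two. For the other two, (2.6) gives $\|u\|/\|d^*\|\le[u]/\sqrt{0.99}$, and their norms at $u=0$ are at most $\sqrt2$.
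- For R only $\omega,y_1,y_3,y_5$ change. Here we use $|(u,d)|\le\|A^{-1/2}u\|/\sqrt s$, $\|u\|\le\|A^{-1/2}u\|$ and $F_\circ\ge0.99\,s$.

The components of $Z$ are $\omega$ and

$$H=\|y_1\|^2\|y_2\|^2\pm(A^{1/2}y_1,y_2),\qquad F/F_\circ=\|y_3\|^2,\qquad G/\kappa=((\kappa A)^{-1/2}y_3,y_4),$$

$$J/\kappa=\|y_3\|^2\|y_4\|^2-\omega G/\kappa,\qquad\Psi/\|\hat x\|^2=\big\|\omega y_5-\|y_3\|^2y_6\big\|^2+\|y_3\|^4\|y_6\|^2.$$

These are fixed polynomials in $\omega$ and in inner products of the $y_k$, and the two matrices that occur have norm 1. So their first and second derivatives on a fixed ball are bounded by absolute constants. By Taylor's formula there is a linear map $\Lambda$, determined by $z$, such that $\|\Lambda u\|\le C[u]$ for all $u$ and

$$\|Z(r',d')-Z(z^*)-\Lambda u\|\le C[u]^2\qquad\text{if }[u]\le1.$$

Put $Y:=\Lambda w$. It is centred, and $\|Y\|\le C\xi$. If $\xi\le\frac12$, then $[u]\le2\xi\le1$ and $[u-w]=|\eta|\,[u]\le2\xi^2$. This proves (3.2). □

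## 4. The convergence of $r_i$

### 4.1. Introduction

By theorem 3.1, the conserved quantities have a total variance of order $\Theta^2\sum\nu$. As long as the states are regular, $\sum\nu$ is of the order of $\sum\gamma$, and $\sum\gamma$ is essentially bounded by the logarithm of the reduction achieved. Conversely, the states stay regular as long as the variance is small. A stopping argument joins these two facts.

### 4.2. The linear convergence of $r_i$

**Theorem 4.1.** Let algorithm 2.1 be executed with stochastic rounding, and let (1.2) hold. With probability at least $1-\alpha/2$, there is a first index $N$ with $\|A^{-1/2}r_N\|\le\tau\|A^{-1/2}b\|$, all $\rho_i$ and $\pi_i$ with $i<N$ are positive, and

$$\|A^{-1/2}r_k\|\le2\exp\big(-0.45\,k/\sqrt\kappa\big)\,\|A^{-1/2}b\|\qquad(0\le k\le N). \tag{4.1}$$

In particular $N\le3\sqrt\kappa\,L$.

*Proof.* Number the half steps $l=1,2,\dots$, so that step $i$ consists of the half steps $2i+1$ and $2i+2$. Write $F_i:=\|A^{-1/2}r_i\|^2$. Let $s_i,S_i,T_i,\gamma_i$ refer to the R-state $(r_i,d_i)$. The D-state $(r_i,d_{i-1})$ has the same values of $F$ and $T$.

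Call half step $l$ *active* if

(a) all earlier half steps are active and have $\xi\le\frac12$;

(b) it starts from a regular state with $F>\tau^2F_0$;

(c) $\nu_1+\dots+\nu_l\le6L$.

Whether a half step is active is known before it begins. For an active half step take $\xi_l,Y_l$ from theorem 3.1, and write $\Delta_l:=Z(z')-Z(z^*)$ if $\xi_l\le\frac12$. For the other half steps put $\xi_l:=0$ and $Y_l:=0$.

By (3.1) and (c), we may apply (1.8) to the $\xi_l$ and (1.9) to the $Y_l$, with $V=C\Theta^2L$. Together with (3.2), this gives an event $\Omega$ on which

$$\sum_l\xi_l^2\le\tfrac14,\qquad\|\Delta_1+\dots+\Delta_l\|\le0.01\ \text{ for every active }l. \tag{4.2}$$

Its probability is at least $1-4\exp(-c/(\Theta^2L))$. By (1.2) this is at least $1-\alpha/2$ if $c_0$ is small. From here on we work on $\Omega$.

*Regularity.* By (2.5), theorem 2.2 and (4.2), the state after every active half step is regular. By (4.2), every active half step has $\xi\le\frac12$.

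*The half steps stay active.* Suppose that the first $2k$ half steps are active, where $k\geq 0$. Put $\Sigma_k:=\sum_{i<k}\gamma_i$. The last component $\Delta_l^6$ of $\Delta_l$ vanishes for a half step D. For a half step R we have

$$F_{i+1}/F_i=1-\gamma_i+\Delta^6_{2i+2}\le\exp(-\gamma_i+\Delta^6_{2i+2}).$$

Hence

$$F_k\le F_0\exp(0.01-\Sigma_k). \tag{4.3}$$

If $F_k>\tau^2F_0$, it follows that $\Sigma_k\le2L$. By (2.9), $1/T_i+\gamma_i\le2.1\,\gamma_i$. The next two weights are at most 1 each. Since $L\ge\log4$, the total weight is at most $4.2L+2\le6L$. So the half steps $2k+1$ and $2k+2$ are active too.

By induction, all half steps are active until $F_k\le\tau^2F_0$ for the first time. By theorem 3.1, the corresponding $\rho_i$ and $\pi_i$ are positive.

*The rate.* Suppose again that the first $2k$ half steps are active. By (2.6), (2.7) and (4.2), the value of $G$ after them differs from $\sum_{i<k}(T_i-S_i)$ by at most $0.01\,\kappa$. With (2.8) and (2.9) we get

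$$\sum_{i<k}T_i\le1.03\,\kappa+\sum_{i<k}S_i\le1.1\,\kappa(\Sigma_k+1).$$

By (2.9) and the Cauchy–Schwarz inequality,

$$0.95\,k^2\le\Big(\sum_{i<k}\sqrt{T_i\gamma_i}\Big)^2\le1.1\,\kappa(\Sigma_k+1)\Sigma_k\le1.1\,\kappa\big(\Sigma_k+\tfrac12\big)^2.$$

So $\Sigma_k\ge0.9\,k/\sqrt\kappa-\frac12$, and (4.3) gives (4.1). In particular $N$ is finite. Taking $k=N-1$ gives $N\le1+2.23\sqrt\kappa\,L\le3\sqrt\kappa\,L$. □

For the next chapter we record two more facts that hold on $\Omega$:

$$\sum_{i<N}s_i^2\|d_i\|^2\le2\|\hat x\|^2,\qquad\|A^{-1}r_k\|\le3\|\hat x\|\quad(k\le N). \tag{4.4}$$

The first follows by summing the changes of $\Psi$, using (2.5)–(2.7), (4.2) and $\Psi\ge0$. The second is part of (2.8).

**Remark 4.2.** The index $N$ is not observable, but the usual stopping test $\rho_k\le\tau_1^2\rho_0$, with $0<\tau_1\le1$, is covered. Take $\tau=\tau_1/(2\sqrt\kappa)$. Then $\|r_N\|\le\frac12\tau_1\|b\|$, so the test is met at some $k\le N$.

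The choice $\tau_1=\varepsilon$ gives, for stochastic rounding, a sufficient condition for problem 2.15 of [1]. With probability at least $1-\alpha$, the residual falls below $\varepsilon\|b\|$ if $\Theta^2\lambda^2\log(1/\varepsilon)$ is below an absolute constant. □

## 5. The accuracy of $x_i$

### 5.1. Introduction

As in [3, 11], we study the difference between the true and the recursive residual. The errors made in (2.3) do not affect $r_i$ or $p_i$. We separate them from the others by introducing the exact sum

$$\tilde x_k:=\sum_{i<k}a_ip_i$$

of the computed corrections.

### 5.2. An estimate for the relative error

**Theorem 5.1.** Let the hypotheses of theorem 4.1 hold. With probability at least $1-\alpha$, its conclusions hold and, for all $k\le N$,

$$\|A^{-1/2}(b-A\tilde x_k-r_k)\|\le C\lambda\Gamma\|A\|^{1/2}\|\hat x\|, \tag{5.1}$$

$$\|x_k-\tilde x_k\|\le C\lambda\,\varepsilon\kappa^{1/4}\sqrt L\,\|\hat x\|. \tag{5.2}$$

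Consequently

$$\frac{\|\hat x-x_N\|}{\|\hat x\|}\le\tau\sqrt\kappa+C\lambda\big(\Theta+\varepsilon\kappa^{1/4}\sqrt L\big), \tag{5.3}$$

$$\frac{\|A^{1/2}(\hat x-x_N)\|}{\|A^{1/2}\hat x\|}\le\tau+C\lambda\big(\Theta+\varepsilon\kappa^{3/4}\sqrt L\big). \tag{5.4}$$

For $\tilde x_N$ in place of $x_N$, the terms with $\sqrt L$ can be omitted.

*Proof.* We use the notation of part II of the proof of theorem 3.1, with the step index added. On $\Omega$ we have, for $k\le N$,

$$A^{-1/2}(b-A\tilde x_k-r_k)=\sum_{i<k}A^{-1/2}(a_if_i-g_i)=\sum_{i<k}\frac{v_i}{1+\eta_i}, \tag{5.5}$$

where

$$v_i:=A^{-1/2}\big(s_i(1+\delta_i)\phi_i-(1+\eta_i)g_i\big).$$

The vector $v_i$ is centred, and $v_i\prec C\Gamma s_i\|d_i\|$ by (3.5) and (3.8).

Replace $v_i$ by 0 unless half step $2i+2$ is active and $\sum_{j\le i}s_j^2\|d_j\|^2\le2\|\hat x\|^2$. This condition is known before that half step. By (4.4), the replacement changes nothing on $\Omega$ for $i<N$.

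Apply lemma 1.1 with $V=C\Gamma^2\|\hat x\|^2$ and $y=4\lambda$. Outside an event of probability $4\exp(-4\lambda^2)$, we obtain

$$\sup_k\Big\|\sum_{i<k}v_i\Big\|+\Big(\sum_i\|v_i\|^2\Big)^{1/2}\le C\lambda\Gamma\|\hat x\|.$$

The last sum in (5.5) differs from $\sum_{i<k} v_i$ by at most $2(\sum\eta_i^2)^{1/2}(\sum\|v_i\|^2)^{1/2}$. By (4.2), $\sum\eta_i^2\le\frac14$. This proves (5.1).

From (5.1) and (4.4) we get $\|\hat x-\tilde x_k\|\le(3+C\lambda\Theta)\|\hat x\|$. For small $c_0$ this gives $\|\tilde x_k\|\le5\|\hat x\|$ for $k\le N$. Hence $\|a_ip_i\|\le10\|\hat x\|$ for $i<N$.

Let $h_i$ be the rounding error in (2.3), so that $x_k-\tilde x_k=\sum_{i<k}h_i$. Put $h_i':=h_i$ if this update is carried out and

$$i+1\le3\sqrt\kappa\,L,\qquad\|x_i\|\le6\|\hat x\|,\qquad\|a_ip_i\|\le10\|\hat x\|.$$

Otherwise put $h_i':=0$. These conditions are known before the update. So $h_i'$ is centred, and $\|h_i'\|\le36\varepsilon\|\hat x\|$ by (1.5).

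By (1.9), outside an event of probability $2\exp(-4\lambda^2)$, all partial sums of the $h_i'$ are bounded by the right-hand side of (5.2). For small $c_0$ that bound is at most $\|\hat x\|$. By induction, $\|x_i\|\le6\|\hat x\|$ and $h_i'=h_i$ for all $i<N$. This proves (5.2).

The exceptional events have total probability at most $\alpha/2+6(\alpha/2)^4\le\alpha$. Finally,

$$\hat x-x_N=A^{-1}r_N+A^{-1}(b-A\tilde x_N-r_N)+(\tilde x_N-x_N).$$

Now (5.3) and (5.4) follow from $\|A^{1/2}y\|\le\|y\|\le\sqrt\kappa\,\|A^{1/2}y\|$. □

### 5.3. Elliptic problems

Let $B_h$ be the five-point or seven-point Dirichlet Laplacian on the unit square or cube, with mesh width $h\le\frac12$ and off-diagonal entries $-1$.

**Corollary 5.2.** Let $A$ have at most $m$ nonzero entries per row, and let $\beta_1B_h\le A\le\beta_2B_h$ as quadratic forms, with $\beta_1>0$. Use stochastic rounding and pairwise summed inner products. There is a $c'>0$ such that the following holds if

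$$\varepsilon\le c'\,h\,(\log1/h)^{-3/2}. \tag{5.6}$$

With probability at least $1-\alpha$, within $O(h^{-1}\log1/h)$ steps cg produces an iterate with

$$\|\hat x-x_N\|/\|\hat x\|=O\big(h^2+\varepsilon h^{-1}\log1/h\big).$$

The number $c'$ and the implied constants depend only on $m$, $\beta_2/\beta_1$ and $\alpha$.

*Proof.* Let $D\in\{2,3\}$ be the dimension. The normalized eigenvectors of $B_h$ are products of sines, indexed by $k\in\{1,\dots,h^{-1}-1\}^D$. Their squared components are at most $(2h)^D$, and the eigenvalue with index $k$ is at least $4h^2\|k\|^2$. Hence

$$(B_h^{-1})_{jj}\le Ch^{D-2}\sum_k\|k\|^{-2}.$$

This is $O(\log1/h)$ for $D=2$ and $O(1)$ for $D=3$. By spectral equivalence the same bounds hold for $\chi$, and $\kappa$ is of order $h^{-2}$.

Since $C_1=O(1)$ and $C_2=O(\log1/h)$, we get $\Theta=O(\varepsilon h^{-1}\log1/h)$. Now apply theorem 5.1 with $\tau=h^3$. □

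Condition (5.6) asks for $t=(1+o(1))\log_2(1/h)$ digits. The condition $\varepsilon\kappa<1$ asks for $(2+o(1))\log_2(1/h)$.

## 6. Two lower bounds

### 6.1. A family of sparse systems

Let $\varepsilon\le2^{-7}$. Let $\ell\ge8$ and $\sigma\in[8\varepsilon,\frac12]$ be powers of two, and put $n:=\ell^3$. Let $U_1,U_2,U_3$ be the cyclic shifts on the periodic grid $(\mathbb Z/\ell)^3$. Define

$$A:=\sum_{j=1}^3(2I-U_j-U_j^{-1})+2\varepsilon(1+\sigma)(U_1^2+U_1^{-2})-2\varepsilon(1-\sigma)(U_2^2+U_2^{-2}),$$

and let $b$ be the vector of ones. Each row of $A$ has 11 nonzero entries, and all are machine numbers. With $\mu:=8\varepsilon\sigma$ we have $\hat x=b/\mu$.

The eigenvalues of $A$ are

$$\sum_{j=1}^3(2-2\cos\varphi_j)+\mu-8\varepsilon(1+\sigma)\sin^2\varphi_1+8\varepsilon(1-\sigma)\sin^2\varphi_2,$$

where $\varphi=2\pi k/\ell$ with integers $-\ell/2<k_j\le\ell/2$. We have $\sin^2\varphi_j\le2-2\cos\varphi_j$ and $2-2\cos\varphi_j\ge16k_j^2/\ell^2$. So each eigenvalue is at least $\mu+8\|k\|^2/\ell^2$, with equality at $k=0$. Also $12\le\|A\|\le13$.

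Each diagonal entry of $A^{-1}$ is the mean of the reciprocal eigenvalues, and $\sum_{k\neq0}\|k\|^{-2}\le C\ell$. Therefore

$$12/\mu\le\kappa\le13/\mu,\qquad\kappa/n\le\chi\le\kappa/n+C. \tag{6.1}$$

We fix the following implementation. Each row of $Ap$ is summed starting with the diagonal term, followed by the four small terms, and then the six remaining ones. Inner products are summed pairwise over consecutive blocks.

### 6.2. Loss of accuracy

**Theorem 6.1.** For these systems and this implementation the following holds.

(a) Let $\sigma=\frac12$, and take the smallest admissible $n\ge4/\varepsilon$. Then $\varepsilon\kappa<4$, $\chi\le C$ and $\Theta\le C\sqrt\varepsilon\log1/\varepsilon$. With *rounding to nearest*, cg stops with $r_1=0$ and $x_1=\frac12\hat x$.

(b) Let $n=64^j$ and $\sigma=1/(2\sqrt n)$, where $j\ge3$ and $\sigma\ge8\varepsilon$. Then $\chi$ is of order $\sigma/\varepsilon$ and $\kappa$ is of order $1/(\sigma\varepsilon)$, so that $\varepsilon\sqrt{\chi\kappa}\le C$. With *stochastic rounding*, $\pi_0<0$ with probability at least $1/8$. Moreover, let the index $k$ of a computed iterate be selected by any rule that depends only on the sequence of recursive residuals. Then, in any given norm,

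$$\mathbb P\big(\|\hat x-\tilde x_k\|\ge\tfrac12\|\hat x\|\big)\ge\tfrac18,\qquad\mathbb E\|\hat x-x_k\|\ge\tfrac1{16}\|\hat x\|. \tag{6.2}$$

*Proof.* The statements about $\kappa$, $\chi$ and $\Theta$ follow from (6.1). In (b) we use that $\kappa/n\ge6\sigma/\varepsilon\ge48$.

The computed value of $\rho_0$ is exactly $n$. Consider the computation of one component of $q_0$. All products are exact, and the sum starts at 6, where the machine numbers have spacing $4\varepsilon$.

Adding $2\varepsilon(1+\sigma)$ changes the sum by $2\varepsilon(\theta+1)$, and adding $-2\varepsilon(1-\sigma)$ changes it by $2\varepsilon(\theta-1)$. In each case $\theta=\pm1$. With rounding to nearest, $\theta=1$. With stochastic rounding, the signs are independent and have mean $\sigma$.

Multiples of $4\varepsilon$ of modulus at most 8 are machine numbers, so the six subtractions of 1 are exact. Hence each component of $q_0$ is $2\varepsilon$ times the sum of its own four signs.

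(a) We get $q_0=8\varepsilon b$, $\pi_0=8\varepsilon n$ and $a_0=1/(8\varepsilon)$, with no further rounding. So $r_1=0$ and $x_1=\sigma\hat x=\frac12\hat x$.

(b) Let $\theta$ now be the list of all $4n=\sigma^{-2}$ signs, row by row, and let $W$ be their sum. Then $\sigma W$ has mean 1 and variance $1-\sigma^2$. Let $\mathcal B$ be the set of lists for which $-2\le\sigma W<0$ and all partial sums have modulus at most $16/\sigma$.

The third absolute central moment of a sign is at most 1, and $\sigma\le2^{-10}$. By the Berry–Esseen theorem [9, section XVI.5], the distribution function of the standardized sum differs from the normal one by at most $3\sigma(1-\sigma^2)^{-3/2}<0.003$. So $-2\le\sigma W<0$ has probability at least $0.15$. By Kolmogorov's inequality, the condition on the partial sums fails with probability at most $1/225$. Thus $\mathbb P(\mathcal B)\ge1/8$.

If $\theta\in\mathcal B$ or $-\theta\in\mathcal B$, every intermediate sum in the computation of $\pi_0$ is a multiple of $4\varepsilon$ of modulus at most $64\varepsilon/\sigma\le8$. Hence $\pi_0=2\varepsilon W$ exactly, which is negative on $\mathcal B$. Also $\rho_0/\pi_0=1/(\mu\sigma W)$. Since $1/(2\mu)$ is a machine number, $|a_0|\ge1/(2\mu)$.

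Fix $\theta\in\mathcal B$, and compare the runs that begin with $\theta$ and with $-\theta$. In them $q_0$ and $\pi_0$ have opposite signs. Stochastic rounding is symmetric, so we can couple the runs in such a way that the values of $a_0$ are opposite too. Then $a_0q_0$, $p_0$ and $\rho_0$ agree. We can therefore couple all later operations in (2.1) and (2.2) so that they agree.

The coupled runs have the same residuals, so they select the same $k$. If $k=0$, both have relative error 1. If $k\ge1$, their vectors $\tilde x_k$ differ by $2a_0b$, which has norm at least $\|\hat x\|$. So at least one of the two has relative error at least $\frac12$.

Hence the conditional probabilities of such an error, given $\theta$ and given $-\theta$, add up to at least 1. Since $W<0$, the list $-\theta$ lies outside $\mathcal B$ and is more probable than $\theta$. Summing over $\mathcal B$ gives the first inequality of (6.2).

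Given all roundings in (2.1) and (2.2), the vector $x_k$ has mean $\tilde x_k$. Jensen's inequality now gives the second inequality. □

**Remark 6.2.** As $j$ varies in (b), the pair $(\chi,\kappa)$ runs from the orders $(1,\varepsilon^{-2})$ to the orders $(\varepsilon^{-1},\varepsilon^{-1})$. So for the accuracy of cg, the threshold $\varepsilon\sqrt{\chi\kappa}\approx1$ is sharp over the whole range of $\chi$, apart from constants and logarithms. We do not claim that the recursive residuals fail to converge in these examples. □

## 7. Final comments

### 7.1. Comparison with Bollen's results

Leaving out logarithms and the constants $C_1,C_2$, we have the following picture.

| | Bollen [3] | Stochastic rounding | Stochastic rounding, $\chi$ bounded |
|---|---|---|---|
| quantity required to be small | $\varepsilon\kappa^2$ | $\varepsilon\sqrt{\chi\kappa}$ | $\varepsilon\sqrt\kappa$ |
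| steps per digit | $\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| natural relative error | $\varepsilon\kappa^2$ | $\varepsilon(\sqrt{\chi\kappa}+\kappa^{3/4})$ | $\varepsilon\kappa^{3/4}$ |

Our theorems do not contain his. They concern other formulas for $a_i$ and $b_i$, and the standard start. They hold with high probability and down to a tolerance $\tau$ allowed by (1.2), whereas his result is deterministic and concerns the limit $i\to\infty$.

The constant $0.45$ in (4.1) is smaller than the constant 2 of the Chebyshev bound in exact arithmetic. We have not evaluated $c_0$ or $C$.

### 7.2. The preconditioned algorithm

Let $M$ be positive definite, with condition number $\kappa_M$. Let $\bar\kappa$ be the condition number of $\bar A:=M^{-1/2}AM^{-1/2}$. In the preconditioned algorithm, (2.1) is replaced by

$$z_i:=M^{-1}r_i,\qquad\rho_i:=(r_i,z_i),\qquad b_{i-1}:=\rho_i/\rho_{i-1},\qquad p_i:=z_i+b_{i-1}p_{i-1},$$

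with $p_0:=z_0$. We assume that the preconditioner is applied without bias, in the sense that

$$fl(M^{-1}r)=M^{-1}r+y,\qquad y\text{ centred},\qquad\|M^{1/2}y\|\le\varepsilon C_3\sqrt{\kappa_M}\,\|M^{-1/2}r\|. \tag{7.1}$$

**Theorem 7.1.** Under (7.1), theorem 4.1 holds for the preconditioned algorithm, with $\kappa$ replaced by $\bar\kappa$ and $\Theta$ replaced by

$$\bar\Theta:=\bar\Gamma\sqrt{\bar\kappa},\qquad\bar\Gamma:=\varepsilon(C_1\sqrt\chi+C_2+C_3)\sqrt{\kappa_M}.$$

Here $\chi$ still refers to $A$.

*Proof.* Scale $A$ and $M$ so that $\|A\|=\|\bar A\|=1$. Then $\|M\|$ and $\|M^{-1}\|$ are both at least 1, and hence both at most $\kappa_M$.

In the variables $\bar r:=M^{-1/2}r$ and $\bar d:=M^{1/2}d$, the exact half steps are (2.4) for $\bar A$. Chapter 2, part III of the proof of theorem 3.1, and the proof of theorem 4.1 apply unchanged to the barred system. It remains to verify (3.3).

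For D we have $\rho_i=(1+\eta)\|\bar r\|^2$. By (7.1) and (1.7), $\eta$ is centred and

$$|\eta|\le\varepsilon(C_3+2C_2)\sqrt{\kappa_M}\le2\bar\Gamma\le\tfrac12.$$

Formula (3.4) holds in the barred variables, with $M^{1/2}(y+g)$ in place of $g$. This vector is centred, and by (7.1) and (1.5) its norm is at most $C\bar\Gamma(\|\bar r\|+\|\bar r\|^2\|\bar d\|)$. So $\xi\le C\bar\Gamma(1+\|\bar r\|\,\|\bar d\|)$, and part I ends as before.

For R the operations are unchanged, and so are $s$ and $\|A^{-1/2}w\|$. In part II we insert $\|d\|\le\sqrt{\kappa_M}\,\|\bar d\|$ and $\|r\|\le\sqrt{\kappa_M}\,\|\bar r\|$. Then (3.6) remains true, because $\varepsilon C_1\sqrt s\,\|d\|\le\bar\Theta$. The bounds (3.5), (3.7), (3.8) and (3.10) hold with $\bar\Gamma$, $\bar d$ and $\bar S=s\|\bar d\|^2$ on their right-hand sides. So part II also ends as before. □

If $M$ is spectrally equivalent to $A$, then $\bar\kappa$ is bounded and $\kappa_M$ is of order $\kappa$. The precision condition again concerns $\varepsilon\sqrt{\chi\kappa}$, and $O(\log1/\tau)$ steps suffice.
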